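\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EI}{\mathsf{E}}
\newcommand{\PI}{\mathsf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Birth-death Langevin Sampling Needs Exponentially Many Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A birth-death term makes the convergence rate of the Fokker-Planck equation independent of potential barriers. We show that in high dimension $d$ the particle sampler which Lu, Lu and Nolen derived from this equation is inaccurate at all large times, whatever kernel it uses. For the standard Gaussian, and for a class of Gaussian mixtures, the sampler with $2\le N\le e^{cd}$ particles underestimates the mean energy by an amount of exact order $d^{2/3}(\log N)^{1/3}$. This order grows with $N$, and the law of a particle is asymptotically singular to the target. Lower bounds in R\'enyi and Kullback-Leibler divergence hold for a broad class of smooth targets, including all well-conditioned log-concave ones. If the birth-death clocks are slowed by a factor $\gamma$, then for the Gaussian and polynomially many particles the transition between accuracy and singularity occurs at $\gamma\asymp d^{-1/2}$.
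\end{abstract}

\maketitle

\section{Introduction}

Many computations in statistics and physics require samples from a density $\pi\propto e^{-V}$ on $\R^d$. Two obstacles are common: the dimension is large, and $\pi$ has several modes. Langevin diffusion copes well with the first and badly with the second. To address the second, Lu, Lu and Nolen \cite{LLN} introduced the equation
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla V)-\rho_t\Big(\log\frac{\rho_t}{\pi}-\KL(\rho_t|\pi)\Big).
\end{equation}
They proved that, for suitable initial data, $\KL(\rho_t|\pi)$ eventually decays at any exponential rate below $2$. Neither the barriers nor the dimension appear in this estimate.

Their sampler replaces $\rho_t$ inside the logarithm by a kernel density estimate built from $N$ particles. It is justified by a formal limit $N\to\infty$ at fixed $d$, and the choice of bandwidth and a rigorous analysis are left open in \cite{LLN}. One expects a density estimate to be poor in high dimension. One might still hope that the sampler is accurate, since the Langevin part alone already drives each particle to $\pi$. We show that this hope fails, and we determine the size of the error.

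\subsection{Contribution.}
Take $\pi=\cN(0,I_d)$, any nonnegative kernel that is maximal at the origin, and any $2\le N\le e^{cd}$. We prove that in the long run the sampler underestimates $\int V\,d\pi$ by
\[
\Theta\big(d^{2/3}(\log N)^{1/3}\big).
\]
The fluctuations of $V$ under $\pi$ are only of order $\sqrt d$. Accordingly, at every time after a logarithmic burn-in, the law of a particle is at total variation distance at least $1-C\exp(-cd^{1/3}(\log N)^{2/3})$ from $\pi$. The same holds for a class of Gaussian mixtures. For general smooth targets we bound the R\'enyi divergences from below when $N\le e^{cd}$, and the KL-divergence when $N\le e^{cd^{1/3}}$. Thus the dimension-free convergence theorem for \eqref{eq:pde} does not extend to the sampler with subexponentially many particles, even if the kernel is tuned adaptively.

We also treat birth-death clocks slowed by a factor $\gamma$. For $\gamma\ge Cd^{-1/2}$, accuracy requires $N\ge e^{c\gamma d}$, and the exponent $1/2$ is optimal.

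The mechanism can be described informally. Up to a common constant, the logarithm of the density estimate at a particle lies in $[0,\log N]$. It therefore cannot offset the energy differences within the population, and birth-death simply selects for low energy. Selection pushes the energy down until the restoring force of the diffusion balances it. Our main tool for making this rigorous is a drift inequality for a soft minimum of the energy over a random subset of the particles. It holds at every configuration and for every $N\ge2$.

\subsection{Related works.}
The convergence theory of \eqref{eq:pde} and of its pure birth-death part has been refined in \cite{LSW,DP,CP}. Lu, Slep\v{c}ev and Wang \cite{LSW} also bound the bias caused by kernelization at the mean field level. Pampel, Holbach, Hartung and Valsson \cite{PHHV} noted that the kernelized equation of \cite{LLN} does not preserve $\pi$, corrected it, and introduced a rate factor. These mean field biases vanish with the bandwidth. The bias found here does not, and it survives the correction of \cite{PHHV}. Lazi\'c, Liu and Majka \cite{LLM} prove qualitative propagation of chaos for weighted particle approximations of kernelized Fisher-Rao flows. Extensions of the algorithm appear in \cite{TL,LIZ}. We know of no earlier lower bound, in terms of the dimension, on the number of particles the sampler needs.

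Exponential sample sizes are familiar from the collapse of importance weights in particle filters \cite{BBL} and from diffusion Monte Carlo \cite{Nemec}. There the weights or the branching are needed to reach the right limit. Here they spoil a dynamics that is accurate without them.

The exponents $2/3$ and $1/3$ come from population genetics. A population whose fitness diffuses with coefficient $D$ is predicted to adapt at a speed of order $D^{2/3}(\log N)^{1/3}$; see \cite{TLK,NH}. In the sampler the fitness is $-V$, and $D=|\nabla V|^2\asymp d$. Rigorous results for related models include \cite{YEC,Sch} for discrete mutations and \cite{RS} for branching Brownian motion without a constraint on the population size. We take the expected scaling from this literature, but our proofs use none of its results.

\section{The birth-death particle system}

\subsection{Dynamics.}
Throughout, $V\in C^2(\R^d)$ has bounded Hessian, $e^{-V}$ is integrable, $N\ge2$, and $0<\gamma\le1$. The particles $x^1_t,\dots,x^N_t$ start from arbitrary deterministic positions. Between jumps they follow independent diffusions $dx=-\nabla V(x)\,dt+\sqrt2\,dW$. Particle $i$ carries the signed rate
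\begin{equation}\label{eq:rates}
\Lambda_i=\gamma\Big(\beta_i-\frac1N\sum_j\beta_j\Big),\qquad \beta_i=V(x^i)+\xi_i,\qquad 0\le\xi_i\le\omega .
\end{equation}
At rate $\Lambda_i^+$ it is replaced by a copy of a uniformly chosen other particle. At rate $\Lambda_i^-$ a copy of it replaces a uniformly chosen other particle. Here $\omega\ge0$ is a constant, and the $\xi_i$ may be any predictable processes.

The system of \cite[Section 5]{LLN} is the case
\begin{equation}\label{eq:kernel}
\xi_i=\log\sum_{j=1}^N\frac{K(x^i-x^j)}{K(0)},\qquad \omega=\log N,
\end{equation}
with $\gamma=1$. The bound $0\le\xi_i\le\log N$ needs only $0\le K\le K(0)$ and $0<K(0)<\infty$. In particular, $K$ may depend on $V$, $N$, $d$ and the past of the particles.

We write $\mu_t$ for the empirical measure, $\nu(f)=\int f\,d\nu$, and
\[
\rho^N_t=\E\mu_t,\qquad \bar\rho^N_T=\frac1T\int_0^T\rho^N_t\,dt .
\]
Thus $\rho^N_t$ is the law of a uniformly chosen particle at time $t$.

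\subsection{The scale of the bias.}
Set
\[
B=\min\big\{(\gamma d^2\log N)^{1/3},\ \gamma d\big\}.
\]
Our main hypothesis is that, for a small constant $c_0>0$,
\begin{equation}\label{eq:H}
1+\gamma\omega\le c_0B^2/d .
\end{equation}
For the kernel rates \eqref{eq:kernel}, it holds as soon as
\begin{equation}\label{eq:Hker}
\gamma d\ge A(\sqrt d+\log N)
\end{equation}
with $A=A(c_0)$ large. Indeed, \eqref{eq:Hker} gives $\gamma^2d\ge\max\{A^2,A\gamma\log N\}$, and hence $B^2/d\ge\frac13A^{1/3}(1+\gamma\log N)$. For the original sampler, \eqref{eq:H} therefore holds when $d$ is large and $N\le e^{cd}$, and then $B=d^{2/3}(\log N)^{1/3}$.

\section{Analysis of the particle system in high dimension}

The results of this section are proved in Appendix \ref{app:proofs}, using the drift inequality of Appendix \ref{app:drift}.

\subsection{Gaussian mixtures.}
Consider finite mixtures with weights $w_k$ summing to one and means $v_k$:
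\begin{equation}\label{eq:mix}
V(x)=-\log\sum_kw_ke^{-|x-v_k|^2/2},\qquad |v_k|\le\tfrac12\sqrt d,\qquad w_k\ge e^{-\sqrt d}.
\end{equation}
This class contains the standard Gaussian, as well as targets with barriers of height proportional to $d$.

\begin{thm}\label{thm:tv}
There are absolute constants $c_0,c,c',C>0$ with the following property. Assume \eqref{eq:H} and \eqref{eq:mix}. Let $V_0=\max_iV(x^i_0)$ and $\Omega=\{V\le d/2-c'B\}$. Then for every $t\ge1+\log(1+V_0)$,
\[
\rho^N_t(\Omega)\ge1-Ce^{-cB^2/d},\qquad\text{whereas}\qquad \pi(\Omega)\le e^{-cB^2/d}.
\]
In particular, $\|\rho^N_t-\pi\|_{\TV}\ge1-(C+1)e^{-cB^2/d}$.
\end{thm}

Random initial positions are covered by conditioning. So even exact independent samples from $\pi$ are carried into a set of negligible target probability. The next theorem shows that $B$ is the true size of the displacement.

\begin{thm}\label{thm:bias}
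There are absolute constants $c_0,c,C>0$ such that, under \eqref{eq:H} and \eqref{eq:mix},
\[
cB\le\liminf_{T\to\infty}\big(\pi(V)-\bar\rho^N_T(V)\big)\le\limsup_{T\to\infty}\big(\pi(V)-\bar\rho^N_T(V)\big)\le CB .
\]
\end{thm}

In this regime, optimizing the kernel can improve the bias by at most a constant factor.

\subsection{General targets.}
Now assume only that, for some $\kappa\ge1$,
\begin{equation}\label{eq:gen}
\sup_x\|\nabla^2V(x)\|_{\rm op}\le\kappa,\qquad \pi\big(|\nabla V|^2<d/\kappa\big)\le e^{-d/\kappa}.
\end{equation}
By Lemma \ref{lem:tail}, this holds with $\kappa=\kappa(a_1,a_2)$ whenever $0\prec a_1I_d\preceq\nabla^2V\preceq a_2I_d$. By Chernoff's bound, it also holds with $\kappa$ independent of $d$ for products of a fixed one-dimensional target whose potential has bounded second derivative. That target may be multimodal. For $q>1$, let $\mathsf R_q(\rho|\pi)=\frac1{q-1}\log\pi\big((d\rho/d\pi)^q\big)$ be the R\'enyi divergence.

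\begin{thm}\label{thm:gen}
Assume \eqref{eq:gen} and let $q>1$. There are $c_0,c>0$, depending only on $\kappa$ and $q$, such that:
\begin{enumerate}
\item[(i)] if \eqref{eq:H} holds, then $\liminf_{T\to\infty}\mathsf R_q(\bar\rho^N_T|\pi)\ge cB^2/d$;
\item[(ii)] if $1+\gamma\omega\le c_0(\gamma^2d)^{1/3}$, then $\liminf_{T\to\infty}\KL(\bar\rho^N_T|\pi)\ge c(\gamma^2d)^{1/3}$.
\end{enumerate}
\end{thm}

For the original sampler in large dimension, (i) applies when $N\le e^{cd}$ and (ii) when $N\le e^{cd^{1/3}}$. The conclusions hold for each target in the class, and not only in the worst case.

\subsection{Slow clocks.}
The term $\sqrt d$ in \eqref{eq:Hker} cannot be lowered.

\begin{prop}\label{prop:slow}
Let $\pi=\cN(0,I_d)$. Use the rates \eqref{eq:kernel} with a fixed radial kernel, and start all particles at the origin. Then, with $C$ absolute,
\[
\limsup_{T\to\infty}\|\bar\rho^N_T-\pi\|_{\TV}\le C\Big(\gamma\sqrt d+\frac{\log N}{\sqrt d}\Big).
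\]
\end{prop}

Suppose that $d\to\infty$ and $\log N=o(\sqrt d)$ in this setting. The long-run total variation error tends to $0$ if $\gamma\sqrt d\to0$. By Theorem \ref{thm:tv}, it tends to $1$ if $\gamma\sqrt d\to\infty$.

\section{Illustrative examples}

\subsection{A correction that is exact in the mean field limit.}
The rates of \cite{PHHV} use $\log(K*\mu/K*\pi)$ in place of $\log(K*\mu/\pi)$, which makes $\pi$ stationary for the mean field equation. Take $\pi=\cN(0,I_d)$ and a Gaussian kernel of bandwidth $\eta$. Then $-\log K*\pi=V/(1+\eta^2)+\text{const}$, so these rates have the form \eqref{eq:rates} with
\[
\gamma=(1+\eta^2)^{-1},\qquad \gamma\omega=\log N .
\]
Condition \eqref{eq:H} holds if $\log N\le c\gamma^2d$. For bounded $\eta$ and $N\le e^{cd}$, the corrected sampler thus has the same bias $\Theta(d^{2/3}(\log N)^{1/3})$ as the original one.

\subsection{Two separated modes.}
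Let $\pi_\pm=\cN(\pm\frac12\sqrt d\,e_1,I_d)$ and $\pi=\frac12(\pi_++\pi_-)$, so that the barrier is $d/8+O(1)$. Start from $\rho_0=0.9\,\pi_++0.1\,\pi_-$. Since $0.2\le\rho_0/\pi\le1.8$, Theorem 3.3 of \cite{LLN} shows that \eqref{eq:pde} reaches any fixed accuracy in a time independent of $d$.

Now draw $N\le e^{cd}$ particles independently from $\rho_0$. With high probability $V_0=O(d)$. By Theorem \ref{thm:tv}, the total variation error is $1-o(1)$ from time $\log d+O(1)$ onwards. With polynomially many particles, avoiding this requires $\gamma=O(d^{-1/2})$. The argument of \cite{LLN} gives the barrier-free rate $2\gamma$ for clocks slowed by $\gamma$, so the rate it provides is then $O(d^{-1/2})$.

\section{Conclusion}
In high dimension, kernelized birth-death acts as selection for low energy. We have determined the order of the resulting bias for Gaussian mixtures, and the order of the largest harmless clock rate for the Gaussian. Our results concern the continuous-time particle system. The constants are far from optimal, and nothing here conflicts with the low-dimensional experiments of \cite{LLN}. We do not prove that $e^{Cd}$ particles suffice. Rates whose correction $\xi_i$ is not suitably bounded also remain open; these include leave-one-out density estimates and the variants in \cite{LSW,LIZ}.

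\appendix

\section{A drift inequality}\label{app:drift}

In this appendix $c,C$ denote positive absolute constants.

\subsection{The generator.}
Put
\[
L=\Delta-\nabla V\cdot\nabla,\qquad Z=\frac d2-V,\qquad D=|\nabla V|^2,\qquad h=LV=\Delta V-D .
\]
Write $z_i,D_i,h_i$ for the values of $Z,D,h$ at $x^i$, and let $\bar z=\mu(Z)$. Particle $j$ is replaced by a copy of particle $i$ at rate $a_{ij}=(\Lambda_i^-+\Lambda_j^+)/(N-1)$; call the resulting vector $z^{j\leftarrow i}$. For a $C^2$ function $F$ of $z=(z_1,\dots,z_N)$, the process $F-\int\cL F\,dt$ is a local martingale, where
\[
\cL F=\sum_i\big(-h_i\partial_iF+D_i\partial_i^2F\big)+\cJ F,\qquad \cJ F=\sum_{i\ne j}a_{ij}\big(F(z^{j\leftarrow i})-F(z)\big).
\]
All our bounds on $\cL F$ hold for every $\xi\in[0,\omega]^N$. Since $a_{ij}-a_{ji}=\gamma(\beta_j-\beta_i)/(N-1)$, a function $f$ with values $f_i$ at the particles satisfies
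\begin{equation}\label{eq:linear}
\cJ\mu(f)=-\frac{\gamma}{N(N-1)}\sum_{i<j}(\beta_i-\beta_j)(f_i-f_j)=-\frac1{N-1}\sum_i\Lambda_if_i .
\end{equation}
If $f\ge0$ is a nondecreasing function of $V$, then $-(\beta_i-\beta_j)(f_i-f_j)\le(\omega-|z_i-z_j|)|f_i-f_j|$. Therefore
\begin{equation}\label{eq:mono}
\cJ\mu(f)\le\gamma\omega\,\mu(f),\qquad \cJ\mu(f)\le\tfrac14\gamma\omega^2\,\mathrm{Lip}(f)\,\mu(f>0),
\end{equation}
where $\mathrm{Lip}(f)$ is the Lipschitz constant in the variable $V$.

By Jensen's inequality, the average of $e^{-V}$ over the unit ball around $x$ is at least $\exp(-V(x)-\frac12\sup\|\nabla^2V\|_{\rm op})$. Hence $V\to\infty$ at infinity. By \eqref{eq:mono}, $\cL\mu(V)$ is bounded above, so the process does not explode. Upper bounds on $\cL F$ with $F$ bounded below will be integrated by localization and Fatou's lemma without further comment.

\subsection{Jumps across a level.}
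For $y\in\R$ let $P_y=\{(i,j):z_j\le y<z_i\}$. If $P_y\neq\emptyset$, let $\Gamma(y)$ be the average of $z_i-z_j$ over $P_y$. It is the sum of the averages of $|Z-y|$ on the two sides of $y$, so
\begin{equation}\label{eq:gap}
\Gamma(y)\ge\mu(|Z-y|)\ge|y-\bar z| .
\end{equation}

\begin{lem}\label{lem:cut}
Fix a configuration. Suppose that a continuous function $k\ge0$ satisfies
\[
F(z^{j\leftarrow i})-F(z)\ge\int_{z_j}^{z_i}k,\qquad F(z^{i\leftarrow j})-F(z)\ge-\frac43\int_{z_j}^{z_i}k\qquad\text{whenever }z_j<z_i .
\]
Then
\[
\cJ F\ge\frac{2\gamma}{3(N-1)}\int_\R k(y)\sum_{(i,j)\in P_y}(z_i-z_j-3\omega)\,dy .
\]
\end{lem}

\begin{proof}
We have $\cJ F\ge\int k(y)\sum_{P_y}(a_{ij}-\frac43a_{ji})\,dy$. For $(i,j)\in P_y$,
\[
\Lambda_j^-\le\gamma\big((y-\bar z)^++\omega\big),\qquad \Lambda_i^+\le\gamma\big((\bar z-y)^++\omega\big).
\]
By \eqref{eq:gap}, $(N-1)a_{ji}\le\gamma(\Gamma(y)+2\omega)$. Also $(N-1)(a_{ij}-a_{ji})\ge\gamma(z_i-z_j-\omega)$. The average of $(N-1)(a_{ij}-\frac43a_{ji})$ over $P_y$ is thus at least $\gamma(\frac23\Gamma(y)-\frac53\omega)\ge\frac23\gamma(\Gamma(y)-3\omega)$.
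\end{proof}

\subsection{A thinned soft maximum.}
Fix a real number $M\in[2,N]$ and $\alpha\in[0,1]$. Define
\begin{equation}\label{eq:scales}
\theta=\Big(\frac{\gamma\log M}{d}\Big)^{1/3},\qquad b=\theta d,\qquad \ell=\frac{\log M}{\theta},\qquad\text{so that}\quad \gamma\ell=\theta b=\frac{b^2}d .
\end{equation}
Let $I\subset\{1,\dots,N\}$ contain each index independently with probability $\epsilon=M/(4N)\le\frac14$. We write $\EI,\PI$ for expectation and probability over $I$ alone. Note that $p:=\PI(I\ne\emptyset)\ge1-e^{-1/2}>0.39$. Set
\[
S_I=\sum_{i\in I}e^{\theta z_i},\qquad \Psi=\frac1\theta\,\EI\Big[\int_1^{S_I}s^{-1-\alpha}\,ds;\ I\ne\emptyset\Big],\qquad m_i=\partial_i\Psi=\EI\Big[\one_{i\in I}\frac{e^{\theta z_i}}{S_I}S_I^{-\alpha}\Big].
\]
For $\alpha=0$, $\Psi$ is a soft maximum of $z$ over $I$, and $m_i\le\epsilon$, $\sum_im_i=p$.

The purpose of the random subset is to make the loss from killing a particle comparable to the gain from duplicating it. To see this, let
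\[
k_j(y)=\epsilon\,\EI\big[e^{\theta y}(e^{\theta y}+S_{I\setminus\{j\}})^{-1-\alpha}\big],\qquad k(y)=\epsilon\,\EI\big[e^{\theta y}(e^{\theta y}+S_I)^{-1-\alpha}\big].
\]
Then $\Psi(z^{j\leftarrow i})-\Psi(z)=\int_{z_j}^{z_i}k_j$ and $m_j=k_j(z_j)$. The event $j\notin I$ has probability at least $\frac34$ and is independent of $S_{I\setminus\{j\}}$. Hence
\begin{equation}\label{eq:k}
k\le k_j\le\tfrac43k,\qquad |k'|\le\theta k,
\end{equation}
where the last bound follows by differentiation. In particular Lemma \ref{lem:cut} applies to $\Psi$.

Let $\delta_i=\frac1{N-1}\sum_j|z_i-z_j|$, and call $i$ \emph{central} if $\delta_i\le\ell/2$.

\begin{lem}\label{lem:central}
For every $i$, $\partial_i^2\Psi\ge-\alpha\theta m_i$. If $i$ is central, then
\[
\partial_i^2\Psi\ge(c-\alpha)\theta m_i,\qquad \int_{z_i-\ell}^{z_i}k\le\frac{Cm_i}{\theta}.
\]
\end{lem}

\begin{proof}
Let $Y=e^{-\theta z_i}S_{I\setminus\{i\}}$ and $a=\epsilon e^{-\alpha\theta z_i}$. Then
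\[
m_i=a\,\EI(1+Y)^{-1-\alpha},\qquad \partial_i^2\Psi=\theta a\,\EI\Big[(1+Y)^{-1-\alpha}\frac{Y-\alpha}{1+Y}\Big],
\]
which gives the first claim. For $y\ge z_i-\ell$ we have $k(y)\le k_i(y)\le ae^{\theta(y-z_i)}\EI(M^{-1}+Y)^{-1-\alpha}$. Both remaining claims therefore follow from
\begin{equation}\label{eq:star}
\EI(M^{-1}+Y)^{-1-\alpha}\le CQ,\qquad Q:=\EI\big[(1+Y)^{-1-\alpha};\ Y\ge\tfrac1{32}\big].
\end{equation}

The event $Y\ge\frac1{32}$ contributes at most $33^2Q$ to the left side of \eqref{eq:star}. To treat its complement, let $J=\{j\ne i:|z_j-z_i|\le\ell\}$. Since $i$ is central, $|J|\ge(N-1)/2\ge N/4$. So $n=|I\cap J|$ is binomial with mean in $[M/16,M/4]$. Chernoff's and Markov's inequalities give
\[
\PI(n<M/32)\le e^{-M/128},\qquad \PI(M/32\le n\le32M)\ge1-e^{-1/64}-\tfrac1{128}>\tfrac1{200}.
\]
Write $Y=Y_0+Y_1$, where $Y_1$ collects the indices in $J$. Then $n/M\le Y_1\le nM$, and $Y_0$ is independent of $n$. With $q_0=\PI(Y_0<\frac1{32})$ we obtain
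\[
\EI\big[(M^{-1}+Y)^{-1-\alpha};\ Y<\tfrac1{32}\big]\le M^2e^{-M/128}q_0,\qquad Q\ge\frac{q_0}{200\,(2+32M^2)^{2}} .
\]
Since $M^6e^{-M/128}$ is bounded, \eqref{eq:star} follows.
\end{proof}

\begin{prop}\label{prop:drift}
There are absolute constants $c_1\in(0,1]$ and $C_1$ such that, if $\omega\le\ell/48$, then at every configuration
\begin{equation}\label{eq:drift}
\cL\Psi\ge\sum_im_i\Big[-h_i-\alpha\theta D_i+c_1b\min\Big\{1,\frac{D_i}d\Big\}+c_1b\Big(\frac{\delta_i}\ell-1\Big)^+-C_1b\,\frac\omega\ell\Big].
\end{equation}
\end{prop}

\begin{proof}
Lemma \ref{lem:cut} gives $\cJ\Psi\ge T_1+T_2$, where
\[
T_1=\frac{\gamma}{3(N-1)}\sum_{z_j<z_i}(z_i-z_j)\int_{z_j}^{z_i}k,\qquad T_2=\frac{\gamma}{3(N-1)}\int k(y)\sum_{P_y}(z_i-z_j-6\omega)\,dy .
\]
By \eqref{eq:k}, applied from each endpoint, $\int_{z_j}^{z_i}k\ge\frac3{8\theta}(m_i+m_j)(1-e^{-\theta(z_i-z_j)})$. Moreover $s(1-e^{-s})\ge\frac17(s-\frac16)$ for $s\ge0$. If $i$ is not central, then $\theta\delta_i>\frac12\log2>\frac13$. Using $\gamma/\theta=b/\ell$, we get
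\[
T_1\ge\frac\gamma{8\theta}\sum_i\frac{m_i}{N-1}\sum_j|z_i-z_j|\big(1-e^{-\theta|z_i-z_j|}\big)\ge\frac b{112}\sum_{i\text{ not central}}m_i\frac{\delta_i}\ell .
\]

The sum over $P_y$ in $T_2$ is nonnegative unless $\Gamma(y)<6\omega$. In that case any negative term has $y<z_i<y+6\omega$, and \eqref{eq:gap} gives
\[
\delta_i\le2\big(|z_i-y|+\mu(|Z-y|)\big)\le24\omega\le\ell/2 .
\]
So $i$ is central. Each such $i$ contributes at least $-6\omega(N-1)$ to the sum. By Lemma \ref{lem:central},
\[
T_2\ge-2\gamma\omega\sum_{i\text{ central}}\int_{z_i-6\omega}^{z_i}k\ge-Cb\,\frac\omega\ell\sum_im_i .
\]

By the same lemma, the diffusion part of $\cL\Psi$ is at least
\[
\sum_im_i(-h_i-\alpha\theta D_i)+cb\sum_{i\text{ central}}m_i\frac{D_i}d .
\]
For central $i$ we have $(\delta_i/\ell-1)^+=0$. For the other indices we have $1+(\delta_i/\ell-1)^+\le2\delta_i/\ell$. Adding the three bounds proves \eqref{eq:drift}.
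\end{proof}

\section{Proofs of the main results}\label{app:proofs}

Let $\tau>0$ be a sufficiently small constant. The constants $c,C$ inside the proofs do not depend on $\tau$, which is fixed last. Assume \eqref{eq:H} with $c_0\le\tau^3$, and choose
\begin{equation}\label{eq:M}
\log M=\min\{\log N,\ \tau^3\gamma^2d\}.
\end{equation}
Since $\tau^3\gamma^2d\ge\tau^3B^2/d\ge1$, we have $2\le M\le N$. From \eqref{eq:scales} we get $\tau B\le b\le B$ and $\theta\le\tau\gamma$, and then $1+\gamma\omega\le\tau\theta b$. Consequently
\begin{equation}\label{eq:small}
\theta\le\tau\gamma,\qquad \theta b\ge1/\tau,\qquad \omega\le\tau\ell,\qquad \ell\le\tau b,\qquad \log M\le\tau\theta b,\qquad \sqrt d\le\sqrt\tau\,b .
\end{equation}

We also record some facts about the mixtures \eqref{eq:mix}. Clearly $V\ge0$. Let $q_k(x)=w_ke^{V(x)-|x-v_k|^2/2}$, a probability vector, and let $\sigma^2\le d/4$ be the trace of the covariance of the means under it. Then $\Delta V=d-\sigma^2$ and $D=\sum_kq_k|x-v_k|^2-\sigma^2$. Thus
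\[
h=d-\sum_kq_k|x-v_k|^2=2Z+2\sum_kq_k\log\frac{q_k}{w_k},
\]
and so
\begin{equation}\label{eq:hD}
2Z\le h\le2Z+2\sqrt d,\qquad \tfrac34d-h\le D\le d-h .
\end{equation}
Since $\pi(h)=0$, we have $-\sqrt d\le\pi(Z)\le0$. For $s\ge0$, convexity of $y\mapsto y^{1+s}$ gives $\pi(e^{-sV})\le(1+s)^{-d/2}$, whence $\pi(e^{sZ})\le e^{s^2d/4}$. Therefore
\begin{equation}\label{eq:pitail}
\pi(Z\ge y)\le e^{-y^2/d}\qquad(y\ge0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Set $\alpha=c_1/4$, $\lambda=\alpha\theta$ and $u=c_1b/60$. Then $\lambda u$ is an absolute constant times $\theta b$. By \eqref{eq:small} we may assume that $\lambda u\ge1$ and $2M\le e^{\lambda u/4}$.

\emph{Step 1: a fraction $1/M$ of the particles has low energy.}
By \eqref{eq:hD}, the bracket in \eqref{eq:drift} is at least
\[
\tfrac12c_1b-C_1\tau b-\big((1-\lambda)h_i+\theta h_i^+\big).
\]
The expression in parentheses increases with $h_i$, with slope in $[\frac12,\frac32]$. It is therefore at most $3z_i^+-z_i^-+3\sqrt d$. By \eqref{eq:small}, the bracket is at least $15u-3z_i^++z_i^-$.

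For $I\ne\emptyset$ put $\Phi_I=\theta^{-1}\log S_I$ and $W_I=e^{-\lambda(\Phi_I-5u)}$. Let
\[
F=\EI[W_I\mid I\ne\emptyset]=e^{5\lambda u}(1-\lambda\Psi/p).
\]
We have $z_i\le\Phi_I$ for $i\in I$. The function $y\mapsto3y^+-y^--15u$ is increasing and is at most $(y-5u)+2(y-5u)^+$. The formula for $m_i$ and Jensen's inequality now give
\[
\cL F\le\EI\big[-W_I\log W_I+2W_I\log^+(1/W_I)\ \big|\ I\ne\emptyset\big]\le-F\log F+1 .
\]
Hence $\tilde F=\exp(-V_0e^{-t})F$ satisfies $(\partial_t+\cL)\tilde F\le-\tilde F\log\tilde F+1\le2-\tilde F$. At time zero $\tilde F\le1$, because $\Phi_I\ge d/2-V_0$ and $5u\le d/2$. So $\E\tilde F_t\le2$, and $\E F_t\le2e$ for $t\ge t_0:=\log(1+V_0)$.

Suppose that $\mu(Z\ge3u)<1/M$. With $\PI$-probability at least $0.39-\frac14-\frac1{16}>0.07$, the set $I$ is nonempty, avoids $\{i:z_i\ge3u\}$, and has at most $4M$ elements. For such $I$ we have $\Phi_I\le3u+3\ell\le4u$. Thus $F\ge0.07e^{\lambda u}$, and Markov's inequality yields
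\begin{equation}\label{eq:step1}
\mathbb P\big(\mu_t(Z\ge3u)<1/M\big)\le Ce^{-\lambda u}\qquad(t\ge t_0).
\end{equation}

\emph{Step 2: the rest of the population follows.}
Define
\[
\chi(y)=\frac1{1+e^{\lambda y}},\qquad \phi(y)=\frac1{1+e^{-\lambda(y-3u)}},
\]
and, with $\chi$ and $\phi$ evaluated at $Z$,
\[
A=\mu(\chi),\qquad s=\mu(\phi),\qquad \Sigma=\frac7M+s,\qquad G=\frac A\Sigma .
\]
Note that $G\le MA\le M$, $A\le5G$, $Gs\le A$ and $N\Sigma\ge7$. At a given configuration, let $\psi(y)=G\phi(y)-\chi(y)$. This is an increasing function of $y$. Direct calculation gives
\[
\partial_iG=-\frac{\psi'(z_i)}{N\Sigma},\qquad \partial_i^2G=-\frac{\psi''(z_i)}{N\Sigma}+\frac{2\phi'(z_i)\psi'(z_i)}{N^2\Sigma^2},\qquad G(z^{j\leftarrow i})-G=-\frac{\psi(z_i)-\psi(z_j)}{N\Sigma(z^{j\leftarrow i})} .
\]

We first bound the diffusion part. We have $|\chi''|\le\lambda|\chi'|$ and $|\phi''|\le\lambda\phi'$. By \eqref{eq:hD} and \eqref{eq:small}, $h+\lambda D\le2Z^++b$. Since $\lambda u\ge1$,
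\[
Z^+\chi\le u(\chi+e^{-\lambda u}),\qquad Z^+(1-\phi)\le4u,\qquad D\phi\le(d+2Z^-)\phi\le Cd .
\]
It follows that
\[
L\chi\le C\lambda b(\chi+e^{-\lambda u}),\qquad -L\phi\le C\lambda b\,\phi,\qquad D\phi'\psi'\le C\lambda b\,(G\phi+\chi).
\]
So the diffusion part of $\cL G$ is at most $C\lambda b(G+Me^{-\lambda u})$.

A jump changes $\Sigma$ by at most $1/N\le\Sigma/7$. Lemma \ref{lem:cut} therefore applies to $-G$, with $k=7\psi'/(8N\Sigma)$, and gives
\[
-\cJ G\ge\frac{7\gamma}{12N(N-1)\Sigma}\sum_{i<j}\big(|z_i-z_j|-3\omega\big)|\psi(z_i)-\psi(z_j)|\ge\frac{\gamma}{2\Sigma}\Cov_\mu(Z,\psi)-4\gamma\omega G .
\]
The last step uses $\mu(|\psi|)\le Gs+A\le2A$. Let $z_\phi=\mu(Z\phi)/s$ and $z_\chi=\mu(Z\chi)/A$. Monotonicity gives $z_\chi\le\bar z\le z_\phi$, so
\[
\Cov_\mu(Z,\psi)=Gs(z_\phi-\bar z)+A(\bar z-z_\chi)\ge Gs(z_\phi-z_\chi)\ge0 .
\]
From $\log\phi\le\lambda(Z-3u)$ and $\mu(\phi\log\phi)\ge s\log s$ we get $\lambda(z_\phi-3u)\ge\log s$. In the same way $-\lambda z_\chi\ge\log A$. If $s\ge1/(2M)$ and $A\ge e^{-\lambda u}$, it follows that $z_\phi-z_\chi\ge u$ and $s/\Sigma\ge\frac1{15}$. The covariance term is then at least $\gamma uG/30$. In all other cases $G\le M(e^{-\lambda u}+\one_{s<1/(2M)})$.

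By \eqref{eq:small}, $\lambda b+\gamma\omega\le C\tau\gamma u$. Altogether,
\[
\cL G\le-\frac{\gamma u}{60}G+C\gamma uM\big(e^{-\lambda u}+\one_{s<1/(2M)}\big).
\]
The event $s<1/(2M)$ implies the event in \eqref{eq:step1}. Integrating from $t_0$ and using $\lambda\le\gamma/60$, we find $\E G_t\le CMe^{-\lambda u}$ for $t\ge t_0+1$. Since $\chi\ge\frac12e^{-\lambda u/2}$ on $\{Z\le u/2\}$, we conclude that
\begin{equation}\label{eq:step2}
\rho^N_t(Z\le u/2)\le Ce^{-\lambda u/4}\qquad(t\ge t_0+1).
\end{equation}
Once $\tau$ is fixed, $u\asymp B$ and $\lambda u\asymp B^2/d$. The theorem follows from \eqref{eq:step2} and \eqref{eq:pitail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
By \eqref{eq:hD}, $Le^{V/2}\le(d-V/2)e^{V/2}$. With \eqref{eq:mono}, this gives $\cL\mu(e^{V/2})\le C_{d,\omega}-\mu(e^{V/2})$. So $\E\mu_t(e^{V/2})$ is bounded in $t$, and it is also bounded over stopping times in any finite interval. Write $\langle F\rangle_T=\frac1T\int_0^T\E F_t\,dt$. By uniform integrability, if $F$ and $\cL F$ grow at most polynomially in $z$, then Dynkin's formula holds and
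\begin{equation}\label{eq:avg}
\langle\cL F\rangle_T\to0\qquad(T\to\infty).
\end{equation}
Since $-\sqrt d\le\pi(Z)\le0$ and $\sqrt d\le B$, it suffices to bound $\bar\rho^N_T(Z)=\langle\bar z\rangle_T$ on both sides.

\emph{Lower bound.}
Keep $u$ and $\lambda$ from the previous proof. Choose a convex $f\in C^2(\R)$ with $f=0$ on $[u/2,\infty)$, $f'=-1$ on $(-\infty,0]$, and $f''\le C/u$. By \eqref{eq:hD} and \eqref{eq:mono},
\[
\cL\mu(f(Z))\le-2\mu(Z^-)+(Cb+\gamma\omega^2)\,\mu(Z\le u/2).
\]
Here $\gamma\omega^2\le\gamma\ell^2\le\theta b^2$. Now \eqref{eq:avg}, \eqref{eq:step2} and $\theta b\ge1/\tau$ give
\[
\limsup_{T\to\infty}\bar\rho^N_T(Z^-)\le Cb(1+\theta b)e^{-\lambda u/4}\le u/8 .
\]
Also by \eqref{eq:step2}, $\liminf_T\bar\rho^N_T(Z^+)\ge3u/8$. Hence $\liminf_T\bar\rho^N_T(Z)\ge u/4$.

\emph{Upper bound.}
Let $\zeta=\limsup_T\langle\bar z\rangle_T\le d/2$ and $z^*=\max_iz_i$. For $\vartheta>0$ put $S=\mu(e^{\vartheta Z})$ and $z_\vartheta=\mu(Ze^{\vartheta Z})/S\in[\bar z,z^*]$. Concavity of the logarithm, \eqref{eq:hD} and \eqref{eq:linear} give
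\begin{align*}
\cL\log S\le\frac{\cL S}S&\le\vartheta^2d-2\vartheta(1+\vartheta)z_\vartheta+2\gamma(z_\vartheta-\bar z+\omega)\\
&\le\vartheta^2d-2\vartheta(1+\vartheta)\bar z+2(\gamma-\vartheta)^+(z^*-\bar z)+2\gamma\omega .
\end{align*}
By \eqref{eq:avg},
\begin{equation}\label{eq:upper}
\zeta\le\frac{\vartheta d}2+\frac{(\gamma-\vartheta)^+}\vartheta\limsup_{T\to\infty}\langle z^*-\bar z\rangle_T+\frac{\gamma\omega}\vartheta .
\end{equation}
Taking $\vartheta=\gamma$ yields a bound that does not use \eqref{eq:H}:
\begin{equation}\label{eq:weak}
\zeta\le\gamma d/2+\omega .
\end{equation}
If $M<N$, then $b=\tau\gamma d$, and \eqref{eq:weak} gives $\zeta\le B/\tau$, as required.

Now let $M=N$, and use \eqref{eq:drift} with $\alpha=0$. Since $\delta_i\ge|z_i-\bar z|$, we have $h_i\le2\bar z+2\delta_i+2\sqrt d$. Since $b/\ell\ge1/\tau$, it follows that
\[
\cL\Psi\ge\frac{c_1b}{2\ell}\sum_im_i\delta_i-2p\bar z-Cb .
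\]
With probability $\frac14$, the set $I$ contains a given index attaining $z^*$. The weights $e^{\theta z_i}/S_I$, $i\in I$, have entropy at most $\log N$, so on this event the weighted mean of $z$ is at least $z^*-\ell$. Hence $\sum_im_i\delta_i\ge\frac14(z^*-\bar z-\ell)$. By \eqref{eq:avg} and $\zeta>0$,
\[
\limsup_{T\to\infty}\langle z^*-\bar z\rangle_T\le C_2\frac\ell b(\zeta+b)=C_2\frac\theta\gamma(\zeta+b)
\]
for an absolute constant $C_2\ge1$. Taking $\vartheta=2C_2\theta$ in \eqref{eq:upper} gives $\zeta\le Cb+\frac12(\zeta+b)$. Thus $\zeta\le CB$.
\end{proof}

For general targets we need a tail bound for $h$ under $\pi$.

\begin{lem}\label{lem:tail}
If $\|\nabla^2V\|_{\rm op}\le\kappa$ everywhere, then $\pi(h>y)\le\exp(-y^2/(6\kappa^2d))$ for all $y\ge0$. If in addition $\Delta V\ge ad$ with $a>0$, then $\pi(D<ad/2)\le\exp(-a^2d/(24\kappa^2))$.
\end{lem}

\begin{proof}
For $0\le s\le1/(2\kappa)$, the map $x\mapsto x+s\nabla V(x)$ is a diffeomorphism of $\R^d$. Taylor's formula and the bound $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$ give
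\[
1=\int\pi(x+s\nabla V)\det(I_d+s\nabla^2V)\,dx\ge\pi\Big(\exp\big(sh-\tfrac12\kappa s^2D-\kappa^2s^2d\big)\Big).
\]
On $\{h\ge0\}$ we have $D\le\kappa d$, so $\pi(h>y)\le\exp(-sy+\frac32\kappa^2s^2d)$. For $y\le\kappa d$ take $s=y/(3\kappa^2d)$. For larger $y$ the event is empty. The second claim follows because $D<ad/2$ implies $h>ad/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
In this proof $\tau,c,C$ may depend on $\kappa$ and $q$. For (i) choose $M$ by \eqref{eq:M}. For (ii) choose $M=2$, so that $\theta b=(\gamma^2d\log^22)^{1/3}$. In both cases, for small $c_0$, we have $1/\tau\le\theta b\le d$ and $\omega\le\tau\ell$. Put
\[
v=\frac{c_1b}{3\kappa},\qquad X=(h/v-1)^++3\cdot\one_{D<d/\kappa}.
\]
Take $\alpha=0$, and take $\tau$ so small that $C_1\tau b\le v$. The bracket in \eqref{eq:drift} is then at least $v(1-X(x^i))$. Since $m_i\le M/(4N)$ and $\sum_im_i\ge\frac13$,
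\[
\cL\Psi\ge v\Big(\frac13-\frac M4\mu(X)\Big).
\]
As $V$ is bounded below, $\Psi$ is bounded above. Integrating in time, we find
\begin{equation}\label{eq:X}
\bar\rho^N_T(X)\ge1/M\qquad\text{for all large }T .
\end{equation}

On the other hand, $X>0$ implies that $h>v$ or $D<d/\kappa$. For $y\ge3$, $X>y$ implies $h>(y-2)v$. By Lemma \ref{lem:tail} and \eqref{eq:gen}, there is $c_2=c_2(\kappa)>0$ such that, with $H=c_2\theta b$,
\[
\pi(X>y)\le2e^{-H(1+y)}\qquad(y\ge0).
\]
We may assume $H\ge1$. With $q'=q/(q-1)$, it follows that $\pi(X^{q'})\le Ce^{-H}$ and $\pi(e^{HX/2})\le3$.

In case (i), H\"older's inequality and \eqref{eq:X} give
\[
\mathsf R_q(\bar\rho^N_T|\pi)\ge q'\log\bar\rho^N_T(X)-\log\pi(X^{q'})\ge H-q'\log M-C\ge H/2,
\]
where the last step uses \eqref{eq:small}. In case (ii), the variational formula for relative entropy gives
\[
\KL(\bar\rho^N_T|\pi)\ge\tfrac H2\,\bar\rho^N_T(X)-\log\pi(e^{HX/2})\ge H/4-\log3\ge H/8 .
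\]
These are the claimed bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
We use Stein's method. We may assume $\omega=\log N\le\sqrt d$, since otherwise the bound is trivial. Both $\bar\rho^N_T$ and $\pi$ are rotation invariant. It therefore suffices to bound $\pi(g(V))-\bar\rho^N_T(g(V))$ uniformly over smooth $g:[0,\infty)\to[0,1]$, where $V=|x|^2/2$.

Under $\pi$, the variable $V$ has density $\varpi(y)\propto y^{d/2-1}e^{-y}$. Define $f$ by $f(0)=0$ and
\[
f'(y)=\frac1{2y\varpi(y)}\int_0^y\big(g(s)-\pi(g(V))\big)\varpi(s)\,ds .
\]
The substitution $s=yt$ shows that $f$ is smooth on $[0,\infty)$. Since $(2y\varpi)'=(d-2y)\varpi$, we have $Lf(V)=g(V)-\pi(g(V))$.

Let $P=\pi(V\le y)$. The integral above is at most $P(1-P)$ in absolute value. Arguing as in \eqref{eq:gap},
\[
2y\varpi(y)=2\,\Cov_\pi(V,\one_{V>y})\ge2P(1-P)\,\pi(|V-y|)\ge cP(1-P)\sqrt d .
\]
For the last step, let $V'$ be an independent copy of $V$. The second moment of $V-V'$ is $d$ and its fourth moment is $O(d^2)$, so H\"older's inequality gives $2\pi(|V-y|)\ge\E|V-V'|\ge c\sqrt d$. Hence $|f'|\le a:=C/\sqrt d$.

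The function $f_0=f(V)+aV$ is nonnegative, nondecreasing and $2a$-Lipschitz in $V$, and it vanishes at the origin. By \eqref{eq:mono} and $LV=2Z$,
\[
\cL\mu(f_0)\le\mu(g(V))-\pi(g(V))+2a\bar z+a\gamma\omega^2 .
\]
Integrate over $[0,T]$ by Dynkin's formula and take the supremum over $g$. This gives
\[
\|\bar\rho^N_T-\pi\|_{\TV}\le2a\,\bar\rho^N_T(Z)+a\gamma\omega^2 .
\]
The claim follows from \eqref{eq:weak} and $\omega^2\le d$.
\end{proof}

\end{document}
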